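# Limits of Projection in Markov Decision Processes with Exogenous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Endogenous value iteration follows each Bellman step with a projection that discards part of the value function. Bray (2019) proposed accelerating it by discarding every direction that has no effect on the current action. I show that, in general, no fixed matrix that is independent of the utilities and preserves optimal policies can discard that much and still converge. In one family of problems, discarding a single extra dimension worsens the worst-case rate, and past a sharp discount threshold it destroys convergence. If the irrelevant directions span $k$ dimensions, then a suitable projection can discard $k$ dimensions whenever the discount factor is below $k^{-1/4}/4$. This bound is tight up to a constant factor.

**Keywords:** Markov decision process • endogenous value iteration • exogenous variables • projection • lower bounds

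## 1. Introduction

Some changes to a value function leave every decision unchanged. Adding a constant is one such change, and relative value iteration exploits it by projecting the constants away (White 1963, Morton and Wecker 1977). Adding a function of the exogenous state is another, and the endogenous value iteration of Bray (2019) projects those functions away too. Bray closes with a further step: project away *all* vectors whose expectation does not depend on the action. He states that this would be faster still.

However, a vector that does not affect this period's action can affect last period's action. Deleting it can therefore produce the wrong policy. This flaw has a repair, which is to credit the deleted value to the preceding period. But the repair feeds the discarded values back into the iteration, where they can grow. The question is whether some choice of projection prevents this growth.

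I answer the question for all *filters*, meaning fixed matrices that are applied after each Bellman step and do not depend on the utilities. Rates refer to the worst utility function.

1. In a simple model of two-period contracts, every policy-preserving filter that discards more than Bray's does is slower than his. The model has an exact discount threshold. Below it, a stable filter discards as many dimensions as Bray proposed. At or above it, no stable filter discards even one extra dimension.
2. Over all problems whose irrelevant directions span at most $k$ dimensions, the critical discount factor for discarding all those dimensions has order $k^{-1/4}$. So at every fixed discount factor there are problems on which no filter carries out the proposal.
3. For a wider class that allows damping and momentum, I find the exact tradeoff between memory and speed on one example. Its policy depends on a single number, yet every policy-preserving scheme that stores less than relative value iteration is slower.

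## 2. Markov Decision Process

The state is $z=(x,y)$, and there are $Z$ states. Each state has finitely many actions. Action $a$ yields utility $u(a,z)$ and draws the next state from the transition law $f(z'|a,z)=f_x(x'|x)f_y(y'|a,x,y)$. Thus $x$ is exogenous and $y$ is endogenous. The variable $x$ may take only one value, so every finite problem fits this form. The discount factor is $\beta\in(0,1)$.

The Bellman operator is
$$(\nu V)(z)=\max_a\Big\{u(a,z)+\beta\sum_{z'}f(z'|a,z)V(z')\Big\},$$
and $V^*$ is its fixed point. A policy is *greedy* for $V$ if it attains this maximum in every state. A policy $p$ assigns an action to each state, and a mixed policy $q$ assigns a lottery over actions.

## 3. Variable Glossary

1. $U(p)$ is the utility vector of policy $p$.
2. $F(p)$ and $F(q)$ are the transition matrices of $p$ and $q$.
3. $\|\cdot\|$ is the maximum norm, or the matrix norm it induces.
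4. $\phi$ is the spectral radius.
5. $\mathbb V_x$ is the *exogenous space*, the vectors that depend only on $x$.
6. $V\equiv W$ means that $V-W\in\mathbb V_x$.
7. $\widetilde{\mathbb V}_x\supseteq\mathbb V_x$ is the *expanded space*, the vectors $v$ for which $F(p)v$ is the same under all policies.[1] I write $Fv$ for this common value.
8. $\Lambda$ and $\widetilde\Lambda$ are the orthogonal projections with null spaces $\mathbb V_x$ and $\widetilde{\mathbb V}_x$.
9. $\mathbb D=\{v-\beta Fv: v\in\widetilde{\mathbb V}_x\}$ is the *disposable space*. It contains $\mathbb V_x$ and has the same dimension as $\widetilde{\mathbb V}_x$.
10. A *filter* is a real $Z\times Z$ matrix $P$. It may depend on $f$ and $\beta$, but not on $u$. It need not be a projection.
11. $P$ *discards* $k$ dimensions if its null space has dimension $k$.
12. $P$ is *valid* if, for every $u$, every greedy policy of every fixed point of $P\nu$ is optimal.
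13. $R(P)=\max_p\phi(\beta PF(p))$ is the *rate* of $P$. The filter is *stable* if $R(P)<1$.

## 4. Existing Algorithms

Standard, relative, and endogenous value iteration all repeat the step $V\leftarrow P\nu V$. The first uses $P=I$, the second projects away the constants, and the third uses $P=\Lambda$. Bray (2019) bounds the convergence rate of the third by $\phi(\beta\Lambda F(p^*))$, where $p^*$ is the optimal policy. His closing proposal is $P=\widetilde\Lambda$. Dietterich et al. (2018) use a related decomposition to remove exogenous rewards in reinforcement learning.

Other authors remove slow eigenvectors. Bertsekas (1995) studies rank-one corrections. Lee et al. (2025) deflate several eigenvalues when valuing a fixed policy, but only the constant direction when optimizing. Lee (2026a, b) analyzes the removal of the constant direction when the policy keeps switching. These methods remove subspaces that the transition matrices preserve. The expanded space need not be one.

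Two kinds of negative result are known. Tsitsiklis and Van Roy (1996) show that a least-squares projection can make value iteration diverge. That example concerns one given projection, whereas my bounds hold for every valid filter of a given rank. Goyal and Grand-Clément (2023) bound the speed of methods whose iterates stay in the span of earlier iterates and their Bellman images. A filter is not confined to that span, and it may be tailored to the transition law.

## 5. Filtered Algorithms

*Filtered value iteration* repeats $V\leftarrow P\nu V$. *Filtered policy iteration* values each policy $p$ by repeating $V\leftarrow P(U(p)+\beta F(p)V)$.

The rate $R(P)$ is the worst case of Bray's measure of speed. The valuation step converges for all policies, utilities, and starting points exactly when $P$ is stable. For value iteration, give the actions of any policy $p$ utility $0$ and all other actions utility $-1$. Then $p$ is the unique optimal policy, and near the fixed point $0$ the iteration is linear with matrix $\beta PF(p)$.

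The first result identifies the valid filters.[2] Its sufficiency half is the potential-shaping argument of Ng et al. (1999).

**Proposition 1.**

1. *A filter $P$ is valid if and only if the range of $I-P$ lies in $\mathbb D$. Hence a valid filter discards at most $\dim\widetilde{\mathbb V}_x$ dimensions.*
2. *The filter $\widetilde\Lambda$ is valid if and only if $F\widetilde{\mathbb V}_x\subseteq\widetilde{\mathbb V}_x$. In that case, $\phi(\widetilde\Lambda F(p))\le\phi(PF(p))$ for every valid $P$ and every $p$.*

So Bray's proposal is the fastest filter when the expanded space is invariant, and it is invalid otherwise. In the second case, every projection with null space $\mathbb D$ is valid and discards as many dimensions as he proposed. What remains is to choose a stable one. The following model shows that there may be none.

**The contract model.** The exogenous variable is a season that alternates between $1$ and $2$. The endogenous variable is $y=(i,c)$, where $i$ is one of $n\ge2$ contracts and $c$ is one of $C\ge2$ operating modes. In season 1, the agent keeps its contract and chooses its next mode. In season 2, it chooses both its next contract and its next mode. The choice is carried out with probability $\delta\in(0,1]$. Otherwise, the next $y$ is drawn uniformly.

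Write $b=\beta\delta$. Lemma 2 shows that $R(\Lambda)=b$. The filter $\Lambda$ discards two dimensions, whereas the expanded space has $n+1$. When $\delta<1$, the exogenous chain is periodic and every endogenous transition matrix is positive. This is the favorable case of Bray's Corollary 3.

**Proposition 2.** *Consider the contract model with $C\ge3$, and let $\kappa=\sqrt{2-2/C}$.*

1. *Every valid filter that discards more than two dimensions has $R(P)\ge\kappa b>R(\Lambda)$.*
2. *If $\kappa b\ge1$, then for every such filter there is a utility function under which filtered value iteration, started from zero, cycles forever.*
3. *If $\kappa b<1$ and $C\ge4$, then some valid, stable projection discards $n+1$ dimensions.*

For $C\ge4$, the number of dimensions that a valid, stable filter can discard thus falls from $n+1$ to $2$ when $b$ reaches $1/\kappa$. Adding actions to two states makes the penalty grow with the size of the problem.[3]

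**Proposition 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every even $m\ge2$ and every $\delta\in(0,1]$, there is a transition law with two exogenous states, $Z=8m+4$, $\dim\widetilde{\mathbb V}_x=m/2+2$, and $R(\Lambda)=b=\beta\delta$. Let $P$ be any valid filter for this law that discards $k+2$ dimensions, with $k\ge1$, and set*
$$L=\epsilon_0\,b\,k^{1/2}Z^{-1/4}.$$

1. *The rate satisfies $R(P)\ge L$.*
2. *If $L\ge1$, then under some utility function filtered value iteration, started from zero, cycles forever.*
3. *If $L\ge2$, then $\beta PF(p)$ has a real eigenvalue of at least $L$ for some $p$. Hence the damped step $V\leftarrow(1-\alpha)V+\alpha P\nu V$ has rate above one for every $\alpha>0$.*

Here the expanded space has more than $Z/16$ dimensions. Yet for fixed $b$, a valid, stable filter discards only $O(\sqrt Z)$ dimensions. A valid filter that discards the full number has a rate at least a constant times $Z^{1/4}R(\Lambda)$. The next result shows that the fourth root cannot be increased.

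**Proposition 4.** *Take any transition law and any $k$ with $1\le k\le\dim\widetilde{\mathbb V}_x$. Suppose that $\varrho=4\beta k^{1/4}<1$. Then some valid projection discards $k$ dimensions and has $R(P)\le\varrho$. With this projection, filtered value iteration converges with error $O(\varrho^t)$ for every utility function and starting point.*

**Corollary 1.** *Call $\beta$ safe for $k$ if every law with $\dim\widetilde{\mathbb V}_x\le k$ has a valid, stable filter that discards $\dim\widetilde{\mathbb V}_x$ dimensions. There is an absolute constant $K$ such that, for all $k\ge3$, every discount factor below $k^{-1/4}/4$ is safe and none of at least $Kk^{-1/4}$ is safe.*

The last result goes beyond filters. A *linear scheme with $k$ registers* stores $r\in\mathbb R^k$ and repeats
$$r\leftarrow Ar+B\nu(Er),$$
where the matrices $A$, $B$, and $E$ do not depend on $u$. The scheme is valid if, for every $u$ and every fixed point $r$, the greedy policies of $Er$ are optimal. Its rate is $\max_p\phi(A+\beta BF(p)E)$. A filter of rank $k$ is the case $A=0$ and $P=EB$. Fixed damping, preconditioning, and momentum also fit this form.

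**Proposition 5.** *For every $m\ge1$, there is a law with $m+1$ states and $\dim\widetilde{\mathbb V}_x=m$ that has two properties.*

1. *Relative value iteration, which uses $m$ registers, has rate $\beta/(2m)$.*
2. *The smallest rate of a valid linear scheme with $k\ge1$ registers is exactly*
$$\tanh\Big(\frac mk\operatorname{artanh}\frac{\beta}{2m}\Big).$$

In this example only one direction of the value function affects the action. Even so, each register removed from relative value iteration worsens the best attainable rate. The proof adapts the characteristic-polynomial method that Arjevani et al. (2016) developed for convex optimization.

## 6. Illustration

Take the contract model with $n=2$, $C=4$, $\delta=1$, and $\beta=0.95$. It has 16 states. Suppose that contract 1 pays nothing, while contract 2 pays $-1$ in season 1 and $2$ in season 2. Contract 2 is worth $-1+2\beta=0.9$ at its start, so the agent should always choose it.

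The filter $\widetilde\Lambda$ erases the season-2 payment, because the agent cannot change contracts in season 1. It keeps the season-1 cost. Started from zero, the iteration reaches a fixed point in one step and recommends contract 1.

The natural repair removes each contract's average season-2 value and adds $\beta$ times that average to the contract's season-1 values. Followed by $\Lambda$, this is a valid projection that discards three dimensions. But under one policy its iteration matrix has an eigenvalue of about $-1.41$, so the valuation error can grow by 41% per step.[4]

No other repair succeeds. By Proposition 2, every valid filter that discards three dimensions has a rate of at least $0.95\sqrt{3/2}>1.16$. A stable one exists exactly when $\beta<\sqrt{2/3}\approx0.816$.

## 7. Conclusion

Exogenous values have two useful properties: they do not affect the action, and their expectations are again exogenous. The expanded space keeps the first property but can lose the second. Without the second, discarding $k$ dimensions can multiply the worst-case rate by a factor of order $k^{1/4}$, whatever filter is used.

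These bounds do not cover methods that adapt to the utilities or change from step to step. Proposition 2.3 establishes stability, which makes every valuation step converge. It does not establish global convergence of filtered value iteration. I also leave open whether every problem has a valid linear scheme with only $Z-\dim\widetilde{\mathbb V}_x$ registers and rate below one.

## Proofs

**Proof of Proposition 1.**

1. Suppose that $\nu V-V=v-\beta Fv$ with $v\in\widetilde{\mathbb V}_x$. Then $\nu(V+v)=\nu V+\beta Fv=V+v$, so $V^*=V+v$. Since $V$ and $V+v$ have the same greedy policies, those policies are optimal.

2. A fixed point of $P\nu$ satisfies $\nu V-V=(I-P)\nu V$. So Step 1 shows that the range condition is sufficient.

3. Conversely, let $P$ be valid. Take any $w$, set $V=Pw$, and define
$$u(a,z)=w(z)-\beta\sum_{z'}f(z'|a,z)V(z').$$
Then $\nu V=w$, so $V$ is a fixed point, and every policy is greedy. Every policy is therefore optimal. Thus $v=V^*-V$ satisfies $v-\beta F(p)v=w-V$ for all $p$. It follows that $v\in\widetilde{\mathbb V}_x$ and $(I-P)w\in\mathbb D$. The null space of $P$ lies in the range of $I-P$, which gives the dimension bound.

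4. The range of $I-\widetilde\Lambda$ is $\widetilde{\mathbb V}_x$, which has the same dimension as $\mathbb D$. So $\widetilde\Lambda$ is valid exactly when $\mathbb D=\widetilde{\mathbb V}_x$, that is, when $F\widetilde{\mathbb V}_x\subseteq\widetilde{\mathbb V}_x$.

5. In that case, for each valid $P$, the matrix $PF(p)$ preserves $\widetilde{\mathbb V}_x$ and induces the same map as $F(p)$ on $\mathbb R^Z/\widetilde{\mathbb V}_x$. So $\phi(PF(p))$ is at least the spectral radius of that map. Equality holds for $\widetilde\Lambda$, because $\widetilde\Lambda F(p)$ vanishes on $\widetilde{\mathbb V}_x$. □

**Lemma 1.** *Let $\lambda\ne0$ be a real eigenvalue of $\beta PF(q)$ for a mixed policy $q$.*

1. *For some policy $p$, the matrix $\beta PF(p)$ has a real eigenvalue with the sign of $\lambda$ and modulus at least $|\lambda|$.*
2. *If $\lambda=-1$, then under some utility function filtered value iteration, started from zero, has period two.*

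**Proof.** The number $\det(I-\beta PF(q)/\lambda)=\det(I-\beta F(q)P/\lambda)$ is affine in each row of $F(q)$. It is therefore an average of its values at unmixed policies. Since it is zero, it is nonpositive at some $p$. Then $t\mapsto\det(I-t\beta PF(p)/\lambda)$ has a root in $(0,1]$, and $\lambda/t$ is the required eigenvalue.

For the second claim, let $V$ be a real eigenvector and set $w=\beta F(q)V$, so that $Pw=-V$. Define
$$d(a,z)=\beta\sum_{z'}f(z'|a,z)V(z')-w(z),\qquad u(a,z)=2w(z)+d(a,z)-|d(a,z)|.$$
In each state $d$ averages to zero under $q$, so some action has $d\ge0$ and some action has $d\le0$. Hence $\nu0=2w$ and $\nu(-2V)=\max_a(-d-|d|)=0$. The iterates alternate between $0$ and $-2V$. □

In the contract model, write $V=(V_1,V_2)$ for the two seasons. Regard $h\in\mathbb R^n$ as a function of $(i,c)$ that ignores $c$. Let $\Pi$ average over the modes within each contract. Let $G(q)$ be the transition matrix when all choices are carried out.

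**Lemma 2.** *The contract model satisfies the following.*

1. *$G(q)$ preserves $\mathbb V_x$, and $\beta F(q)V\equiv bG(q)V$ for all $V$.*
2. *$R(\Lambda)=b$.*
3. *$\widetilde{\mathbb V}_x=\mathbb V_x+\{(0,h):h\in\mathbb R^n\}$ and $\mathbb D=\mathbb V_x+\{(-bh,h):h\in\mathbb R^n\}$. Both have dimension $n+1$.*

**Proof.** The first claim holds because the season is exogenous and the uniform draw contributes only a vector in $\mathbb V_x$.

It follows that $\beta\Lambda F(p)=b\Lambda G(p)$. The nonzero eigenvalues of $\Lambda G(p)$ are eigenvalues of $G(p)$ on $\mathbb R^Z/\mathbb V_x$, so they have modulus at most one. The policy that never changes $y$ gives the eigenvalue one.

Finally, the season-2 actions agree on $v$ exactly when $v_1$ is constant. The season-1 actions agree exactly when $v_2$ ignores the mode. Also, $\beta F(0,h)\equiv(bh,0)$. □

**Proof of Proposition 2, Parts 1 and 2.** Fix $\gamma\in[1/\kappa,1)$ and set $\lambda=b/\gamma$. I show that $-\lambda$ is an eigenvalue of $\beta PF(q)$ for some mixed policy $q$. Lemma 1 then gives Part 1 with $\gamma=1/\kappa$ and Part 2 with $\gamma=b$. Suppose, to the contrary, that $\lambda I+\beta PF(q)$ is invertible for every $q$.

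1. The left null space of $P$ has at least three dimensions. So it contains some $\ell\ne0$ that is orthogonal to $\mathbb V_x$.

2. Call the $C$ states that share a season and a contract a *block*. Give each state a sign $g(z)\in\{-1,1\}$ with $g(z)\ell(z)=-|\ell(z)|$. In any block whose signs all agree, flip the sign at one state with the smallest $|\ell(z)|$. Now each block contains both signs, and
$$\ell_x'g_x\le-(1-2/C)\|\ell_x\|_1\qquad\text{for }x=1,2.$$
Designate one state of each sign in each block.

3. For a pair $\mu=(\mu^+,\mu^-)$ of distributions over contracts, define a mixed policy $q$ as follows. From a season-1 state with sign $\sigma$, move to the designated state with sign $-\sigma$ in the same contract. From a season-2 state with sign $\sigma$, draw a contract from $\mu^{-\sigma}$ and move to its designated state with sign $-\sigma$.

4. Let $V$ solve $(\lambda I+\beta PF(q))V=(I-P)\ell$. Multiplying by $\ell'$ gives $\ell'V=\ell'\ell/\lambda>0$. Proposition 1 gives
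$$(\lambda I+\beta F(q))V=(I-P)(\ell+\beta F(q)V)\in\mathbb D.$$
By Lemma 2, $(I+\gamma G(q))V\equiv(bh,-h)$ for a unique $h$ with $\max_i h_i=-\min_i h_i$. This $h$ is a continuous function of $\mu$.

5. Map $\mu$ to the set of pairs whose first member is supported on the maximizers of $h$ and whose second is supported on its minimizers. This correspondence has a closed graph and nonempty convex values, and its domain is compact and convex. By Kakutani's (1941) theorem, it has a fixed point. Use that $\mu$ from now on.

6. Set $M=(b+\gamma)\|h\|/(1-\gamma^2)$ and
$$W=\big((b+\gamma)h+\gamma^2Mg_1,\ -h+\gamma Mg_2\big).$$
Since $(b+\gamma)\|h\|+\gamma^2M=M$, Steps 3 and 5 give
$$G(q)W=(-h-\gamma Mg_1,\ -Mg_2).$$
Hence $(I+\gamma G(q))W=(bh,-h)$. The matrix $I+\gamma G(q)$ is invertible and preserves $\mathbb V_x$, so $V\equiv W$.

7. The condition $\gamma\ge1/\kappa$ is equivalent to $(1-2/C)\gamma^2\ge1-\gamma^2$. Therefore
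$$(1-2/C)\gamma^2M\ge(b+\gamma)\|h\|\quad\text{and}\quad(1-2/C)\gamma M\ge\|h\|.$$
With Steps 1, 2, and 6, these inequalities give
$$\ell'V=\ell'W\le\|\ell_1\|_1\big((b+\gamma)\|h\|-(1-2/C)\gamma^2M\big)+\|\ell_2\|_1\big(\|h\|-(1-2/C)\gamma M\big)\le0.$$
This contradicts Step 4. □

**Lemma 3.** *If $C\ge4$ and $\tau\in\mathbb C$ satisfies $|\tau-1/2|\le1/2$, then $\|I-\tau\Pi\|\le2-2/C$.*

**Proof.** Put $\omega=1-1/C$ and $r=|\tau|\le1$. The norm equals $|1-\tau/C|+r\omega$. The hypothesis says that $\operatorname{Re}\tau\ge r^2$, so $|1-\tau/C|^2\le1-r^2(1-\omega^2)$. It suffices to show that this is at most $\omega^2(2-r)^2$. That inequality simplifies to $1-r^2\le4\omega^2(1-r)$, which holds because $4\omega^2\ge9/4>1+r$. □

**Proof of Proposition 2, Part 3.** Choose $\theta\in(0,1)$ with $b^2(\kappa^2+2\theta)<1$.

1. Define
$$Qw=\big((I-\Pi)w_1+\theta s,\ (I-\Pi)w_2+(1-\theta)s/b\big),\qquad s=\Pi(w_1+bw_2).$$
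The matrix $Q$ preserves $\mathbb V_x$ and annihilates every $(-bh,h)$. Also, $w-Qw$ always has the form $(-bh,h)$. So $P=\Lambda Q$ annihilates $\mathbb D$, and the range of $I-P$ lies in $\mathbb D$. Thus $P$ is a valid projection with null space $\mathbb D$.

2. We have $\beta PF(p)=\Lambda\,bQG(p)$, and $bQG(p)$ preserves $\mathbb V_x$. So it suffices to show that $\phi(bQG(p))<1$. Suppose that $V=\zeta Qw$, where $w=bG(p)V$ and $\zeta$ is complex with $|\zeta|\le1$. I show that $V=0$.

3. Write $w_1=bG_1V_2$ and $w_2=bG_2V_1$. Both $G_1$ and $G_2$ are stochastic, and $G_1\Pi=\Pi$ because the contract is fixed in season 1. Set $A=bG_1w_2$ and $B=b\Pi w_2$. Each has norm at most $b^2\|V_1\|$.

4. Substituting for $V_2$ gives $w_1=\zeta(A-B+(1-\theta)s)$. Since $s=\Pi w_1+B$, it follows that
$$\theta s=\psi\big(\zeta\Pi A+(1-\zeta)B\big),\qquad\text{where }\psi=\frac{\theta}{1-(1-\theta)\zeta}.$$
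Therefore
$$V_1=\zeta^2\big(I-(1-\psi)\Pi\big)A+\zeta\psi(1-\zeta)B.$$

5. Since $\operatorname{Re}(1/\psi)\ge1$, we have $|\psi-1/2|\le1/2$. Also, $|\psi(1-\zeta)|=\theta|1-\zeta\psi|\le2\theta$. Lemma 3 now gives $\|V_1\|\le b^2(\kappa^2+2\theta)\|V_1\|$, so $V_1=0$. Then $w_2$, $A$, $B$, and $s$ vanish, and so does $V_2$. □

The next lemma uses Kashin's (1977) theorem: there is an absolute constant $\epsilon_1>0$ such that, for every even $m$, some subspace $\mathbb K\subset\mathbb R^m$ of dimension $m/2$ satisfies
$$\|h\|_1\ge\epsilon_1\sqrt m\,\|h\|_2\qquad\text{for all }h\in\mathbb K.$$
The lemma's proof is a standard trace argument from the theory of projection constants.

**Lemma 4.** *Suppose that an $m\times m$ matrix $T$ has range in $\mathbb K$ and acts as the identity on a subspace of dimension $k$. Then $\|I-T\|\ge\epsilon_1k/(2\sqrt m)$.*

**Proof.** Let $O$ be the orthogonal projection onto that subspace, and let $T_j$ be the columns of $T$. The columns of $O$ have Euclidean norm at most one, so
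$$k=\operatorname{tr}(TO)=\operatorname{tr}(OT)\le\sum_j\|T_j\|_2\le\sum_j\frac{\|T_j\|_1}{\epsilon_1\sqrt m}\le\frac{\sqrt m\,\|T\|}{\epsilon_1}.$$
Since $T$ is singular, $\|I-T\|\ge1$. Hence $\|T\|\le2\|I-T\|$. □

**Proof of Proposition 3.** Set $\epsilon_0=\sqrt{\epsilon_1/8}$.

1. Start from the contract model with contracts $i=-m,\dots,m$ and modes $c=\pm1$. Identify $\mathbb R^m$ with the *odd* vectors, those with $h_{-i}=-h_i$. This embeds $\mathbb K$ in $\mathbb R^{2m+1}$.

   The orthogonal complement of $\mathbb K$ contains the uniform distribution, which is strictly positive. So the complement has a basis of probability vectors. For each basis vector, add an action to the two season-1 states with contract $0$. When carried out, this action draws the next contract from that vector and sets the mode to $1$.

2. The new actions agree with the old ones on $(0,h)$ exactly when the vector with entries $h_i-h_0$ lies in $\mathbb K$. So the first two parts of Lemma 2 still hold, and
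$$\mathbb D=\mathbb V_x\oplus\{(-bh,h):h\in\mathbb K\}.$$
This space has dimension $m/2+2$.

3. Fix a real $\lambda$ with $|\lambda|\le L$ and either $\lambda<0$ or $\lambda\ge2$. I show that $\lambda$ is an eigenvalue of $\beta PF(q)$ for some mixed policy $q$. The three claims then follow from Lemma 1 with $\lambda=-L$, $-1$, and $L$.

   Let $q_0$ randomize uniformly over the original actions. I may assume that $\lambda I-\beta PF(q_0)$ is invertible. Put $\gamma=b/\lambda$.

4. For $\xi\in\mathbb R^Z$, define $V$ and $w$ by
$$V=\gamma Pw,\qquad w=\beta F(q_0)V/b+\xi.$$
By validity, $w-Pw\equiv(-bh,h)$ for a unique $h=h(\xi)\in\mathbb K$, which is linear in $\xi$. Since $w\equiv(\Pi V_2,0)+\xi$,
$$V\equiv\gamma\,\big(\Pi V_2+\xi_1+bh,\ \xi_2-h\big).$$

5. For odd $g$, define $Tg=h((-bg,g))$. The null space of $P$ lies in $\mathbb D$ and has dimension $k+2$. So it contains $(-bg,g)$ for all $g$ in some $k$-dimensional subspace of $\mathbb K$. For these $g$, we have $V=0$ and $Tg=g$. Lemma 4 thus provides an odd $g$ with $\|g\|=1$ and
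$$\|g-Tg\|\ge\frac{\epsilon_1k}{2\sqrt m}\ge\frac{4L^2}{b^2}.$$

6. Let $\alpha=\min(1,1/|\lambda|)$ and $e(i,c)=c$. Take
$$\xi=\alpha(-bg,g)\pm(0,e),\qquad d=\alpha g-h(\xi).$$
The two signs give vectors $d$ that average to $\alpha(g-Tg)$. Choose a sign for which $\|d\|\ge4\alpha L^2/b^2$. Step 4 gives
$$V\equiv\big(\gamma(\gamma-b)d,\ \gamma d\pm\gamma e\big).$$
In particular, $V\ne0$.

7. At a season-1 state $z$, the two original actions lead to the values $(G(q_0)V)(z)\pm\gamma$. Also, $|\xi(z)|\le\alpha b\le|\gamma|$. So some lottery over them has expected value $(G(q_0)V)(z)+\xi(z)$.

8. Since $d$ is odd, it has mean zero and attains both $\|d\|$ and $-\|d\|$. So at a season-2 state $z$, two of the actions lead to the values $(G(q_0)V)(z)\pm|\gamma(\gamma-b)|\,\|d\|$. The restrictions on $\lambda$ give $\alpha|1-\lambda|\ge1/2$, and hence
$$|\gamma(\gamma-b)|\,\|d\|=\frac{b^2|1-\lambda|}{\lambda^2}\|d\|\ge4\alpha|1-\lambda|\ge2\ge|\xi(z)|.$$
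Again, some lottery has expected value $(G(q_0)V)(z)+\xi(z)$.

9. These lotteries form a mixed policy $q$ with $G(q)V=G(q_0)V+\xi$. The uniform draw does not depend on the policy, so $\beta F(q)V=\beta F(q_0)V+b\xi=bw$. Therefore $\beta PF(q)V=bPw=\lambda V$. □

**Proof of Proposition 4.** Let $\mathbb S$ be a $k$-dimensional subspace of $\widetilde{\mathbb V}_x$. By the theorem of Kiefer and Wolfowitz (1960), some probability vector $\mu_0$ satisfies
$$\|v\|^2\le k\sum_z\mu_0(z)v(z)^2\qquad\text{for all }v\in\mathbb S.$$
Lattimore et al. (2020) use this theorem to control approximate dynamic programming, at the cost of a factor $\sqrt k$. Here that factor is paid only once every two steps.

1. Fix a policy with transition matrix $F_0$. Define
$$\mu'=\sum_{t\ge0}2^{-t-1}\mu_0'F_0^t,\qquad|v|^2=\sum_z\mu(z)v(z)^2.$$
Then $\mu$ is a probability vector with $\mu\ge\mu_0/2$ and $\mu'F_0\le2\mu'$. With Jensen's inequality, this shows that every $v\in\mathbb S$ satisfies
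$$\|v\|\le\sqrt{2k}\,|v|,\qquad|Fv|\le\sqrt2\,|v|,\qquad|v-\beta Fv|\ge(1-\sqrt2\beta)|v|.$$

2. Since $\beta<1/4$, the seminorm $|\cdot|$ is a norm on $(I-\beta F)\mathbb S$. Let $I-P$ be the $\mu$-weighted least-squares projection onto that space. Then $P$ is valid, it discards $k$ dimensions, and $|(I-P)w|\le|w|$ for all $w$.

3. Take any sequence $e_{t+1}=\beta PF(q_t)e_t$, where the $q_t$ are mixed policies. Set $v_0=0$, and define $v_{t+1}\in\mathbb S$ by
$$v_{t+1}-\beta Fv_{t+1}=(I-P)\beta F(q_t)e_t.$$
Put $w_t=e_t+v_t$. Because $F(q_t)v=Fv$ on $\mathbb S$,
$$(1-\sqrt2\beta)|v_{t+1}|\le\beta\big(\|w_t\|+\sqrt2\,|v_t|\big),\qquad w_{t+1}=\beta F(q_t)(w_t-v_t+v_{t+1}).$$

4. Let $M_t=\max(k^{-1/4}\|w_t\|,\,|v_t|)$. The first relation gives
$$|v_{t+1}|\le\frac{1+\sqrt2}{1-\sqrt2/4}\,\beta k^{1/4}M_t\le\varrho M_t.$$
Since $\varrho<1$, the second relation then gives
$$k^{-1/4}\|w_{t+1}\|\le\beta\big(1+2\sqrt2\,k^{1/4}\big)M_t\le\varrho M_t.$$
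Thus $M_{t+1}\le\varrho M_t$, and so $\|e_t\|\le(1+\sqrt2\,k^{1/4})\varrho^t\|e_0\|$.

5. Holding $q_t$ fixed shows that $R(P)\le\varrho$. For any $V$ and $W$, each entry of $\nu V-\nu W$ lies between the smallest and largest values of that entry of $\beta F(p)(V-W)$. So $\nu V-\nu W=\beta F(q)(V-W)$ for some mixed policy $q$. Step 4 therefore applies to the difference of any two runs of filtered value iteration. Hence a power of $P\nu$ is a contraction, and all runs approach its fixed point with error $O(\varrho^t)$. □

**Proof of Corollary 1.** Proposition 4 gives the first claim. For the second, apply Proposition 3 with $\delta=1$ and $m=2(k-2)$. Then $\dim\widetilde{\mathbb V}_x=k$ and $Z\le20(k-2)$. A valid filter that discards $k$ dimensions has rate at least
$$\epsilon_0\beta\big((k-2)/20\big)^{1/4}\ge\epsilon_0\beta(k/60)^{1/4}.$$
Take $K=60^{1/4}/\epsilon_0$. □

**Proof of Proposition 5.**

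1. Let the states be $0,\dots,m$, and put $\lambda=1/(2m)$. State $0$ has two actions: stay, or move to state $1$. Each state $j\ge1$ has one action. It stays with probability $\lambda$, moves to $j+1$ with probability $(m-j)/(m(j+1))$, and otherwise returns to $0$.

   Let $F_0$ and $F_1$ be the transition matrices of the two policies. Then $F_1-F_0=e_0d'$, where $e_j$ indicates state $j$ and $d=e_1-e_0$. So $\widetilde{\mathbb V}_x=\{v:d'v=0\}$.

2. Directly, $\det(I-\zeta F_0)=(1-\zeta)(1-\lambda\zeta)^m$. Let $\tau$ be the return time to state $0$ under $F_1$. For $|\zeta|<1$, a Schur complement gives $\det(I-\zeta F_1)=(1-\mathrm E\zeta^\tau)(1-\lambda\zeta)^m$. Summing the discounted visits to each state during one excursion gives
$$\frac{1-\mathrm E\zeta^\tau}{1-\zeta}=\sum_{j=0}^m\binom mj\Big(\frac{\zeta}{m(1-\lambda\zeta)}\Big)^j=\Big(\frac{1+\lambda\zeta}{1-\lambda\zeta}\Big)^m.$$
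So $\det(I-\zeta F_1)=(1-\zeta)(1+\lambda\zeta)^m$. Relative value iteration removes the eigenvalue one from each matrix, which proves Part 1.

3. Put $H=(I-\beta F_0)^{-1}$. Step 2 and the matrix determinant lemma give
$$1-\beta d'He_0=\Gamma,\qquad\text{where }\Gamma=\Big(\frac{1+\lambda\beta}{1-\lambda\beta}\Big)^m.$$

4. For a linear scheme, put $T_j=A+\beta BF_jE$, and suppose that $I-T_0$ is invertible. I claim that the scheme is valid if and only if
$$d'E(I-T_0)^{-1}B=d'H.\tag{$*$}$$

   For necessity, let $U$ be any utility vector for the staying policy, and set $r=(I-T_0)^{-1}BU$. Give the moving action the utility $U(0)-\beta d'Er$. The two actions tie at $Er$, and $r$ is a fixed point. By validity they also tie at $V^*=HU$. Hence $d'Er=d'HU$.

   For sufficiency, let $r$ be a fixed point and set $V=Er$. Then $r=(I-T_0)^{-1}B(\nu V-\beta F_0V)$, so $(*)$ gives $d'H(\nu V-V)=0$. Thus $\nu V-V\in\mathbb D$, and Step 1 of the proof of Proposition 1 applies.

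5. A valid scheme with rate $\varrho<1$ satisfies $(*)$. Since $T_1-T_0=\beta Be_0d'E$,
$$\Gamma=\frac{\det(I-T_1)}{\det(I-T_0)}\le\Big(\frac{1+\varrho}{1-\varrho}\Big)^k.$$
Solving for $\varrho$ gives the stated lower bound.

6. Now choose $\varrho$ to make this an equality. Let $T_0$ and $T_1$ be the companion matrices of $(\zeta-\varrho)^k$ and $(\zeta+\varrho)^k$. Their difference has the form $\beta gh'$. Step 3 shows that $d'He_0\ne0$, so I can set
$$E=e_1h',\qquad B=\frac{g\,d'H}{d'He_0},\qquad A=T_0-\beta BF_0E.$$
This scheme has iteration matrices $T_0$ and $T_1$, so its rate is $\varrho$. Their determinant ratio is $\Gamma$, which gives $h'(I-T_0)^{-1}g=d'He_0$. This yields $(*)$, so the scheme is valid. □

## Endnotes

[1] Bray's definition ranges only over policies that are greedy for some value function. With finitely many actions, it gives the same space. The greedy policies of $tv$ maximize each entry of $F(p)v$ as $t\to\infty$ and minimize it as $t\to-\infty$.

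[2] The necessity proof uses ties, but they are not essential. Lowering every utility off policy $p$ by $\epsilon$ keeps the same fixed point and makes $p$ its only greedy policy. Letting $\epsilon\to0$ shows that $p$ is optimal in the tied problem.

[3] The rate bounds in Propositions 2.1 and 3.1 do not come from modes that never reach the action values. Those modes form the largest subspace of $\widetilde{\mathbb V}_x$ that $PF$ preserves, and their finitely many eigenvalues are the same under all policies. Both proofs produce a whole interval of eigenvalues. So the proof of Lemma 1.1 gives the same bounds on the quotient by that subspace.

[4] Use the vector $W$ from the proof of Proposition 2 with $h=(1,-1)$. Take $g_1=(1,1,-1,-1)$ in both contracts, and take $g_2=h_i\cdot(1,1,1,-1)$ in contract $i$. The repaired filter fixes $W$ when $\gamma M=2$, that is, when $3\gamma^2+0.95\gamma=2$. This gives $\gamma\approx0.673$ and the eigenvalue $-0.95/\gamma\approx-1.41$.
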